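# Optimal Conditioning of Uniform Planar Formations Using Short-Range Complex Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the condition number $\kappa$ of the follower block of a complex Laplacian can be. This number governs the collision margin and the convergence time of the formation maneuver controller of Fang and Xie. We consider $n$ agents that fill a square uniformly, of which $2\le m\le n/2$ are leaders chosen by the designer. The sensing range is a sufficiently large constant. The first result is that, with no limit on the number of neighbors in range, the optimal order of $\kappa$ is
$$\frac{n}{m^2}+\sqrt{\frac nm\log\frac nm}.$$
The second result is that three neighbors per follower attain this order on every such configuration. Exactly two neighbors attain it after at most $\varepsilon n$ nominal positions are moved by at most $\varepsilon$, where the range and the constants depend on $\varepsilon$. The third result is that every real Laplacian of bounded range has $\kappa$ at least of order $n/m$. Complex weights thus gain a factor that reaches the order $(n/\log n)^{1/3}$. Up to a squared logarithm, the lower bound $n/m$ also holds for complex weights if the leaders are evenly spread.

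## I. Introduction

In formation maneuver control, a few leaders steer a large group whose other members only maintain fixed linear relations with their neighbors. With real weights, such as equilibrium stresses [1] or barycentric coordinates [2], a follower of a generic planar formation needs three neighbors. With the complex weights of Lin *et al.* [3], it needs two. Fang and Xie [4] used this fact to translate, scale, rotate and reshape a formation through its leaders alone, and [5] extended their scheme to matrix weights.

The convergence results of [4] hold when the follower block $W_{f\!f}$ of the Laplacian is invertible, but their quantitative strength depends on its condition number $\kappa$. The collision margin in [4, Theorem 3] is $\kappa$ times the initial error. The slowest linear mode of the position-only protocol is $\kappa^2$ times slower than the fastest. We therefore ask how small $\kappa$ can be in a large formation with short-range sensing, and whether two neighbors are enough to reach the optimum.

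Three lines of work are close to this question. First, scaling laws are known for consensus-type networks, through effective resistances [6], stability margins [7] and coherence [8]. These networks only have to be invariant under translations. Second, stress matrices of large affine formations have been optimized cluster by cluster, with bounds on the resulting convergence speed [9]. Third, triangle constraints like those of [4] appear in least squares conformal maps [10], where the choice of pinned vertices is known to matter [11]. Conformal maps also appear as the soft modes of certain metamaterials [12]. To our knowledge, no earlier work determines the optimal $\kappa$ in terms of the numbers of agents and leaders, or proves a growing gap in $\kappa$ between complex and real weights.

We do both for $n$ agents that fill a square uniformly, with $2\le m\le n/2$ leaders and a sensing range independent of $n$. Let
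$$\Phi(n,m)=\frac{n}{m^2}+\sqrt{\frac nm\log\frac nm}.\tag{1}$$
Theorem 1 gives $\kappa\ge c\,\Phi(n,m)$ for all choices of leaders, neighbors and complex weights, and $\kappa\ge c\,n/m$ for real weights. Theorem 2 attains $\kappa\le C\,\Phi(n,m)$ when the range is a large enough constant. It uses three neighbors on the given configuration, or the two-neighbor weights of [4] on a slightly perturbed one. Theorem 3 shows that a small $\kappa$ forces leaders to line the boundary.

Several tools are borrowed. The logarithmic test function is the usual one for planar effective resistance. The leader placement imitates sampling sets of Bergman spaces [13]. Redundant constraints are made square by Björck's scaled augmented system [14]. The reduction to three-term constraints is in the spirit of the gadget reductions of Kyng and Zhang [15].

Section II states the problem. The lower bounds and the matching design are given in Section III and Section IV, respectively. Section V discusses their consequences and scope, and Section VI concludes.

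## II. Preliminaries and Problem Statement

### A. Notations

The plane is identified with $\mathbb C$, and $\iota$ is the imaginary unit. The conjugate transpose is denoted by $(\cdot)^H$, and $\|\cdot\|_2$ is the Euclidean or spectral norm. Let $\mathbb D(z,t)$ be the closed disc of center $z$ and radius $t$. For a function $F$, let $\|F\|_U$ be its $L^2$ norm on $U$, let $\nabla^2F$ be its Hessian, and let $\bar\partial F=(\partial_xF+\iota\,\partial_yF)/2$. A function is called *affine* if it has the form $z\mapsto a+bz$ with $a,b\in\mathbb C$. Squares are closed, and $2Q$ is the square concentric with $Q$ of twice the side.

The positive constants $c,C$ may change from line to line. They never depend on $n$, $m$ or the particular configuration.

### B. Nominal Configuration and Complex Constraints

Let $r\in\mathbb C^n$ be the nominal configuration. Put $L=\sqrt n$ and $\Omega=[0,L]^2$.

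**Assumption 1.** The configuration $r$ is *$\rho$-uniform* for a fixed $\rho\ge1$. That is, all $r_i$ lie in $\Omega$, any two are at least $1/\rho$ apart, and every point of $\Omega$ is within $\rho$ of some $r_i$.

Under Assumption 1, a disc of radius $t\ge1$ contains at most $C_1t^2$ agents, where $C_1$ depends only on $\rho$.

**Definition 1.** A *design of range $R\ge1$* consists of $m$ leaders and, for each follower $i$, a set $\mathcal N_i$ of neighbors in $\mathbb D(r_i,R)$ and weights $w_{ij}\in\mathbb C$ with
$$\sum_{j\in\mathcal N_i}w_{ij}(r_j-r_i)=0.\tag{2}$$
Its matrix $W_f=[W_{fl}\ \ W_{f\!f}]$ is given by $(W_fp)_i=\sum_j w_{ij}(p_i-p_j)$, split into leader and follower columns. We require $W_{f\!f}$ to be invertible.

A design is *real* if all its weights are real. It is a *two-neighbor design* if each follower $i$ has exactly two neighbors $j,k$ and uses the weights of [4],
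$$w_{ij}=\frac1{r_j-r_i},\qquad w_{ik}=-\frac1{r_k-r_i}.\tag{3}$$

### C. Design Objective

With $D_{f\!f}=W_{f\!f}^HW_{f\!f}$, the objective is to minimize
$$\kappa=\|W_{f\!f}\|_2\,\|W_{f\!f}^{-1}\|_2=\sqrt{\frac{\lambda_{\max}(D_{f\!f})}{\lambda_{\min}(D_{f\!f})}}.\tag{4}$$

Let $e_F=p_F+W_{f\!f}^{-1}W_{fl}p_L$ be the tracking error of the followers. The number $\kappa$ has three meanings.

(i) The collision avoidance condition of [4, Theorem 3] reserves a radius $\kappa\|e_F(0)\|_2$ around the target of each follower.

(ii) The linear part of the position-only protocol of [4] is $\dot e_F=-D_{f\!f}e_F$. Its slowest time constant is $\kappa^2$ when the fastest is normalized to one.

(iii) If the constraints are met up to an error $b$, that is, $W_fp=b$, then $e_F=W_{f\!f}^{-1}b$. Hence $\kappa$ is the worst-case error amplification when $\|W_{f\!f}\|_2=1$.

## III. Lower Bounds on the Condition Number

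In this section, Assumption 1 holds and a design of range $R$ with $2\le m\le n/2$ is fixed. Constants depend only on $\rho$ and $R$. Since $\kappa\ge1$, a bound $\kappa\ge cX$ needs proof only when $X$ exceeds a large constant.

Scale the weights so that $\|W_{f\!f}\|_2=1$. Each row of $W_{f\!f}$ then has at most $C$ nonzero entries, all of modulus at most one. For a function $f$, write $f(r)=(f(r_1),\dots,f(r_n))^T$. If $f$ vanishes at the leaders, then
$$\|f(r)\|_2\le\kappa\,\|W_ff(r)\|_2.\tag{5}$$
By (2), $W_fA(r)=0$ for every affine $A$. Hence, if follower $i$ has no leader among its neighbors,
$$|(W_ff(r))_i|\le C\max_{j\in\mathcal N_i\cup\{i\}}|f(r_j)-A(r_j)|.\tag{6}$$
For a real design, (6) also holds for $A(z)=a+bz+b'\bar z$.

The first test function is holomorphic, so the constraints detect it only through its second derivative.

**Lemma 1.** $\kappa\ge c\,n/m^2$.

*Proof.* Put $\mu=4\pi m/L$. We may assume that $\mu$ is below a small constant, which also makes $L$ large. Define
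$$f(z)=\prod_{a\ \text{leader}}\big(e^{2\pi z/L}-e^{2\pi r_a/L}\big)^2=\sum_{k=0}^{2m}c_ke^{2\pi kz/L}.$$
The exponentials are orthogonal on every vertical segment of length $L$, and hence on $\Omega$. Differentiation and translation multiply each of them by a scalar. Therefore
$$\|f^{(j)}(\cdot+w)\|_\Omega\le\mu^je^{\mu|w|}\|f\|_\Omega,\qquad w\in\mathbb C.\tag{7}$$

Let $b=\max\{R,\rho\}$, and let $M_{ij}$ be the maximum of $|f^{(j)}|$ on $\mathbb D(r_i,b)$. The mean value inequality gives $M_{ij}^2\le\pi^{-1}\|f^{(j)}\|^2_{\mathbb D(r_i,b+1)}$. These larger discs have bounded overlap, and their union is covered by four translates of $\Omega$ by bounded vectors. Thus (7) yields
$$\sum_iM_{ij}^2\le C\mu^{2j}\|f\|_\Omega^2,\qquad j=1,2.\tag{8}$$
Since the discs $\mathbb D(r_i,\rho)$ cover $\Omega$,
$$\|f\|_\Omega^2\le C\|f(r)\|_2^2+C\sum_iM_{i1}^2 .$$
For small $\mu$, the last term can be absorbed by (8), so $\|f\|_\Omega\le C\|f(r)\|_2$.

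We claim that $|(W_ff(r))_i|\le CM_{i2}$ for every follower $i$. If $i$ has no leader neighbor, apply (6) with the first-order Taylor polynomial of $f$ at $r_i$. If $i$ has a leader neighbor $a$, then $f(r_a)=f'(r_a)=0$, so $|f|\le2R^2M_{i2}$ on $\mathbb D(r_i,R)$. The claim follows because the leader columns contribute nothing.

By (8), $\|W_ff(r)\|_2\le C\mu^2\|f(r)\|_2$. Since $f(r)\ne0$, (5) gives $\kappa\ge c\mu^{-2}$. ∎

**Lemma 2.** $\kappa\ge c\sqrt{(n/m)\log(n/m)}$.

*Proof.* Put $t=\sqrt{n/(2C_1m)}$. We may assume $t\ge4R^2$. Let $d(z)$ be the distance from $z$ to the nearest leader, and define
$$f(z)=\log\frac{\min\{\max\{d(z),2R\},\,t\}}{2R}.$$
At most $n/2$ agents are within $t$ of a leader. Hence $\|f(r)\|_2^2\ge(n/8)\log^2t$.

If $d(r_i)\le R$, then $f$ vanishes at follower $i$ and its neighbors. If $d(r_i)\ge t+R$, then $f$ is constant on them. In both cases $(W_ff(r))_i=0$. Otherwise, (6) with the constant $A=f(r_i)$ gives $|(W_ff(r))_i|\le C/d(r_i)$.

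Summing over dyadic annuli around each leader, we obtain $\|W_ff(r)\|_2^2\le Cm\log t$. The conclusion follows from (5). ∎

**Theorem 1.** *Suppose Assumption 1 holds and $2\le m\le n/2$. There is $c=c(\rho,R)>0$ such that every design of range $R$ satisfies $\kappa\ge c\,\Phi(n,m)$, and every real design of range $R$ satisfies $\kappa\ge c\,n/m$.*

*Proof.* The first claim combines Lemmas 1 and 2.

For the second, divide $\Omega$ into equal squares of side $t=L/(\lfloor\sqrt m\rfloor+1)$. We may assume that $t$ is large. There are more than $m$ squares, so one has no leader in its interior. Choose a smooth $f$ with $|\nabla^2f|\le C/t^2$ that equals one on the concentric square of side $t/4$ and vanishes outside the concentric square of side $t/2$. Then $\|f(r)\|_2\ge ct$.

At most $Ct^2$ entries of $W_ff(r)$ are nonzero, and for $t>8R$ none of their followers has a leader neighbor. The real form of (6) and Taylor's theorem bound each entry by $C/t^2$. Thus $\|W_ff(r)\|_2\le C/t$, and (5) gives $\kappa\ge ct^2$. ∎

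## IV. A Design That Attains the Lower Bound

The design has three steps. We place the leaders so that a redundant set of local constraints is well conditioned. We then replace that set by a square system. Finally, we rewrite the square system with three agents in each equation.

### A. Placement of the Leaders

All constants in this subsection are absolute. For a finite set $P\subset\mathbb C$ and a smooth function $F$ on a square $Q$, define
$$\mathcal E(Q)^2=\|\bar\partial F\|_Q^2+\|\nabla^2F\|_Q^2+\sum_{a\in P\cap Q}|F(a)|^2.$$

**Lemma 3.** *Let $Q$ have side $t\ge2$. There is a constant $C_0\ge1$ with the following properties.*

*(i) If $P\cap Q$ contains two points at least $t/2$ apart, then $\|F\|_Q\le C_0t^2\mathcal E(Q)$.*

*(ii) If $F$ is smooth on $2Q$, $J\ge1$, and every point of $Q$ is within $t/J$ of $P\cap Q$, then*
$$\|F\|_Q\le C_0\,t\sqrt{\log t}\;\mathcal E(2Q)+\frac{C_0}{J}\|F\|_{2Q}.$$

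*Proof.* (i) Take the center of $Q$ as the origin. Rescale the Bramble–Hilbert lemma and the embedding $H^2\subset L^\infty$ from the unit square [16]. This gives $A(z)=a+bz+b'\bar z$ with
$$\sup_Q|F-A|+\|\nabla(F-A)\|_Q\le Ct\|\nabla^2F\|_Q .$$
Then $t|b'|=\|\bar\partial A\|_Q\le Ct\,\mathcal E(Q)$. Hence $|F(z)-a-bz|\le Ct\,\mathcal E(Q)$ on $Q$. The function $a+bz$ is therefore bounded by $Ct\,\mathcal E(Q)$ at two points at least $t/2$ apart, and so on all of $Q$. Thus $\sup_Q|F|\le Ct\,\mathcal E(Q)$, which proves (i).

(ii) Consider the Cauchy transform
$$g(z)=\frac1\pi\int_{2Q}\frac{\bar\partial F(w)}{z-w}\,d^2w,\qquad z\in2Q.$$
The function $h=F-g$ is holomorphic in the interior of $2Q$.

By the Cauchy–Schwarz inequality, the part of the integral with $|z-w|\ge1$ is at most $C\sqrt{\log t}\,\|\bar\partial F\|_{2Q}$. The remaining region lies in a square $Q'\subset2Q$ of side $2$. By Hölder's inequality, it contributes at most $C\|\bar\partial F\|_{L^4(Q')}$. This is at most $C\mathcal E(2Q)$, because $H^1(Q')\subset L^4(Q')$. Hence
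$$\sup_{2Q}|g|\le C\gamma,\qquad\gamma=\sqrt{\log t}\;\mathcal E(2Q).$$

It follows that $|h|\le C\gamma$ on $P\cap Q$. Cauchy's estimate gives
$$\sup_Q|h'|\le Ct^{-2}\|h\|_{2Q}\le Ct^{-2}\big(\|F\|_{2Q}+t\gamma\big).$$
Integrating $h'$ from the nearest point of $P\cap Q$ yields $\sup_Q|F|\le C\gamma+C\|F\|_{2Q}/(Jt)$. Multiplying by $t$ proves (ii). ∎

Estimate (ii) costs much less than (i), but it needs room around $Q$. We therefore use small squares along the boundary and large squares inside.

**Lemma 4. (Leader Placement)** *Let $M$ exceed a large constant, let $D=[0,M]^2$, and let $Z\subset D$ be such that every point of $D$ is within distance $1$ of a point of $Z$. If $2\le m\le M^2/2$, there is $P\subset Z$ with $|P|\le m$ such that*
$$\|F\|_D\le C\,\Phi(M^2,m)\,\mathcal E(D)$$
*for all smooth $F$ on $D$.*

*Proof.* Fix an integer $J\ge12C_0$. If $m<52J^2$, take two points of $Z$ near opposite corners of $D$ and apply Lemma 3(i) to $D$.

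Otherwise, put $k=m/(52J^2)\ge1$. Let $t_1\le t_2$ be the smallest numbers of the form $2^{-j}M$, with $j\ge0$ an integer, such that
$$t_1\ge\max\{8J,M/k\},\qquad t_2\ge\max\{8J,M/\sqrt k\}.$$
Divide $D$ into squares of side $t_2$. Repeatedly quarter every square that touches $\partial D$ and has side larger than $t_1$. At most $4M/t$ squares of side $t$ are quartered. Hence the number of final squares is at most $(M/t_2)^2+12M/t_1\le13k$.

Divide each final square into $4J^2$ equal subsquares, and put one point of $Z$ from each into $P$. This is possible because the subsquares have side at least $4$. Then $|P|\le m$, and every final square meets both conditions on $P$ in Lemma 3.

Apply Lemma 3(i) to the final squares that touch $\partial D$, all of which have side $t_1$. Any other final square $Q$, of side $t$, has $2Q\subset D$, and we apply Lemma 3(ii) to it. The points of $2Q$ are at distance at least $t/2$ from $\partial D$. If $t<t_2$, they are also at distance at most $5t/2$, because the parent of $Q$ touches $\partial D$. A given point thus lies in doubled squares of at most four sizes, and in at most $36$ of them in total.

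Squaring and summing gives
$$\|F\|_D^2\le C\big(t_1^4+t_2^2\log t_2\big)\mathcal E(D)^2+\frac{72C_0^2}{J^2}\|F\|_D^2 .$$
The last coefficient is at most $1/2$, and $t_1^2+t_2\sqrt{\log t_2}\le C\,\Phi(M^2,m)$. ∎

### B. A Square System of Constraints

Let $r$ satisfy Assumption 1. Let $\Lambda_0$ be a large constant, to be fixed in the proof of Theorem 2, and let $n$ be large. Put $M=\lfloor L/\Lambda_0\rfloor$ and divide $\Omega$ into $M^2$ *cells* of side $\Lambda=L/M\in[\Lambda_0,2\Lambda_0]$. Until Theorem 2, constants may depend on $\rho$ but not on $\Lambda$.

We will select distinct agents one at a time. No cell will contain more than an absolute number $N_0$ of selected agents. There is then $\rho'$, depending only on $\rho$, such that *at every stage, each point of $\Omega$ is within $\rho'$ of an agent not yet selected*. Indeed, for $\Lambda\ge2\rho'$, a disc of radius $\rho'$ centered in $\Omega$ meets at most nine cells. By comparison of areas it contains at least $(\rho'-\rho)^2/(4\rho^2)$ agents, and this exceeds $9N_0$ for large $\rho'$.

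For each corner of the cell grid, select an agent within $\rho'$ of it and call it a *node*. We take $\Lambda\ge10\rho'$. Given $p\in\mathbb C^n$ and a cell $S$, let $A_S$ be the affine function with $A_S(r_j)=p_j$ at the two lower nodes $j$ of $S$. Let $f$ be the restriction of $p$ to the nodes. Define a matrix $B$ with two rows per cell by
$$(Bf)_{S,j}=p_j-A_S(r_j),\qquad j\text{ an upper node of }S.\tag{9}$$
Its entries are bounded by an absolute constant.

**Lemma 5.** *For $2\le m\le n/2$, there is a set $P$ of at most $\min\{m,M^2/2\}$ nodes such that $\|f\|_2\le C\,\Phi(n,m)\|Bf\|_2$ whenever $f$ vanishes on $P$.*

*Proof.* Divide all nominal positions by $\Lambda$, which does not change $B$. Apply Lemma 4 with $Z$ the set of nodes and with $m'=\min\{m,\lfloor M^2/2\rfloor\}$ in place of $m$. Note that $\Phi(M^2,m')\le C\,\Phi(n,m)$.

Let $e_S$ be the Euclidean norm of the entries of $Bf$ that belong to cells meeting $S$. Then $\sum_Se_S^2\le9\|Bf\|_2^2$. If two cells share a side, their affine functions agree at the two common nodes up to entries of $Bf$. A cell $S'$ that meets $S$ is reached from $S$ in at most two such steps. Hence $A_{S'}-A_S$ and its derivative are bounded by $Ce_S$ on $S$.

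Take a smooth partition of unity $\{\varphi_S\}$ on $D$ with bounded $C^2$ norms, where $\varphi_S$ vanishes on the cells that do not meet $S$. Put $F=\sum_S\varphi_SA_S$. On $S$, the function
$$F-A_S=\sum_{S'}\varphi_{S'}(A_{S'}-A_S)$$
has $C^2$ norm at most $Ce_S$. Since $\bar\partial A_S=0$ and $\nabla^2A_S=0$, we get $\|\bar\partial F\|_S+\|\nabla^2F\|_S\le Ce_S$.

Each node $j$ lies in a cell $S$ of which it is one of the four nodes. For that cell,
$$|F(r_j)-p_j|\le Ce_S,\qquad |p_j|\le C\|A_S\|_S+e_S\le C\|F\|_S+Ce_S .$$
Summing gives $\mathcal E(D)\le C\|Bf\|_2$ and $\|f\|_2\le C\|F\|_D+C\|Bf\|_2$. Lemma 4 completes the proof. ∎

The nodes in $P$ will be leaders. Let $B_0$ consist of the other columns of $B$, and let $\sigma$ be the minimum of $1$ and the least singular value of $B_0$. By Lemma 5, $1/\sigma\le C\,\Phi(n,m)$.

The matrix $B_0$ has more rows than columns, whereas a design has one constraint per follower. We restore the balance by adding one unknown for each row, as in [14], and storing it in the position of an agent.

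Fix $N_0$ distinct *sites* in $[1/3,2/3]^2$ and copy them, scaled by $\Lambda$, into every cell. To *recruit* an agent in $S$ means to select one within $\rho'$ of a site of $S$ that has not been used before. For large $\Lambda$, recruited agents lie in the central square of side $\Lambda/2$ of their cell. Any two agents among the nodes and the recruited agents are then at least $c\Lambda$ apart.

For each row $(S,j)$ of $B$, recruit an agent $x$ in $S$, called its *carrier*, and put $\eta_{S,j}=p_x-A_S(r_x)$. Consider the linear forms in $p$ given by
$$(\sigma\eta+Bf)_{S,j}\ \text{ for each row }(S,j),\qquad(B^H\eta)_j\ \text{ for each node }j\notin P.\tag{10}$$
There is one form for each carrier and each node outside $P$. All forms vanish at $p=\mathbf 1_n$ and $p=r$, since $\eta$ and $Bf$ do.

**Lemma 6.** *Suppose $p$ vanishes on $P$. Let $p'$ be its restriction to the nodes and carriers, and let $b_1,b_2$ be the values of the two groups of forms in (10). Then $\|p'\|_2\le C\,\Phi(n,m)(\|b_1\|_2+\|b_2\|_2)$.*

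*Proof.* Let $f_0$ be the part of $f$ outside $P$, so that $\sigma\eta+B_0f_0=b_1$ and $B_0^H\eta=b_2$. With $X=(B_0^HB_0)^{-1}$, the unique solution is
$$f_0=XB_0^Hb_1-\sigma Xb_2,\qquad\eta=\sigma^{-1}(I-B_0XB_0^H)b_1+B_0Xb_2 .$$
Each of the four coefficient matrices has norm at most $1/\sigma$. The carriers satisfy $p_x=\eta_{S,j}+A_S(r_x)$, so $\|p'\|_2\le C(\|f_0\|_2+\|\eta\|_2)$. ∎

### C. Reduction to Two Neighbors

For distinct agents $x,u,v$, to *attach $x$ to $(u,v)$* means to impose
$$p_x-\lambda p_u-(1-\lambda)p_v=0,\qquad\lambda=\frac{r_x-r_v}{r_u-r_v}.\tag{11}$$
Up to a factor, this is the only linear equation on these three agents that holds for $\mathbf 1_n$ and $r$. We now replace each form in (10) by a bounded number of attachments.

Assign the form of row $(S,j)$ to $S$, and the form of node $j$ to a cell having $j$ as a node. Each cell receives at most six forms. A form $\Psi$ assigned to $S$ has bounded coefficients and involves at most $14$ agents, all of which are nodes or carriers of cells meeting $S$. Split each coefficient $a$ as $(a+K)+(-K)$, with $K$ a large constant. This gives
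$$\Psi(p)=\sum_{k=1}^Tc_kp_{u_k},\qquad2\le T\le28,\quad1\le|c_k|\le C,$$
where the agents $u_k$ may repeat.

For any agent $x$, put $y_x=p_x-A_S(r_x)$. Both $\Psi$ and the left side of (11) are unchanged when $p$ is replaced by $y$. To *ground* $x$ means to attach it to the two lower nodes of $S$, which imposes $y_x=0$.

*Addition.* Recruit $x_1,\dots,x_T$ and $s_2,\dots,s_T$ in $S$, and put $s_1=x_1$. Attach $s_k$ to $(s_{k-1},x_k)$ for $2\le k\le T$. All distances involved are between $c\Lambda$ and $C\Lambda$. Hence these attachments imply
$$y_{s_T}=\sum_{k=1}^T\gamma_ky_{x_k},\qquad c\le|\gamma_k|\le C.\tag{12}$$

*Multiplication.* Fix $k$ and write $u=u_k$, $x=x_k$. Recruit an agent $v$ in $S$. Two more agents $g,h$ are selected below. Ground $g$ and $h$, attach $v$ to $(u,g)$, and attach $x$ to $(v,h)$. These four attachments imply
$$y_x=GH\,y_u,\qquad G=\frac{r_v-r_g}{r_u-r_g},\quad H=\frac{r_x-r_h}{r_v-r_h}.\tag{13}$$

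**Lemma 7. (Exact Gain)** *There is $\theta>0$, depending only on $\rho$, with the following property for all large $\Lambda$. The agents $g,h$ can be selected in $S$, and $r_g$ can then be moved by at most $C/\Lambda$, so that $GH=\theta c_k/(\Lambda\gamma_k)$.*

*Proof.* The choice of $h$ gives a coarse adjustment, and the displacement of $g$ gives a fine one.

Select $g$ within $\rho'$ of $r_v$. Since $1/\rho\le|r_v-r_g|\le\rho'$, we have $c/\Lambda\le|G|\le C/\Lambda$. The desired value of $H$ is $H^*=\theta c_k/(\Lambda\gamma_kG)$, and $c\theta\le|H^*|\le C\theta$. Fix $\theta$ so that this upper bound is $1/10$. The value $H^*$ would be obtained if $r_h$ were equal to
$$z^*=r_x+(r_x-r_v)\frac{H^*}{1-H^*}.$$
This point is within $\Lambda/12$ of $r_x$, and at least $c\Lambda$ from both $r_x$ and $r_v$. Select $h$ within $\rho'$ of $z^*$. Then $h$ lies in $S$, and $H^*/H=1+e$ with $|e|\le C/\Lambda$.

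It remains to change $G$ into $G'=(1+e)G$. This is done by moving $r_g$ to $r_v+(r_v-r_u)G'/(1-G')$. The length of the move is
$$\frac{|r_v-r_u|\,|G'-G|}{|1-G|\,|1-G'|}=\frac{|r_g-r_v|\,|e|}{|1-G'|}\le\frac C\Lambda.\qquad∎$$

Agent $g$ occurs in only two attachments, and both are formed with its new position. No other coefficient is affected by the move. Equations (12) and (13) now give
$$y_{s_T}=\frac\theta\Lambda\,\Psi(p).\tag{14}$$
Finally, ground $s_T$. We call the resulting set of attachments the *circuit* of $\Psi$. It uses $5T-1$ new agents and has $5T$ equations. In particular, $N_0$ can be chosen as an absolute constant.

**Theorem 2.** *Let $\rho\ge1$ and $0<\varepsilon\le1/(4\rho)$. There are $R,C,n_0$, depending only on $\rho$ and $\varepsilon$, such that the following hold for every $n\ge n_0$, every $\rho$-uniform $r$, and every $2\le m\le n/2$.*

*(i) After at most $\varepsilon n$ nominal positions are moved by at most $\varepsilon$ each, the configuration is $2\rho$-uniform and has a two-neighbor design of range $R$ with $m$ leaders and $\kappa\le C\,\Phi(n,m)$.*

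*(ii) The unchanged configuration has a design of range $R$ with $m$ leaders, at most three neighbors per follower, and $\kappa\le C\,\Phi(n,m)$.*

*Proof.* (i) Build the circuit of every form in (10). At most $N_0n/\Lambda^2$ agents are selected. Fix $\Lambda_0$ so large that the preceding steps are valid, this number is at most $\varepsilon n$, and every move has length at most $\varepsilon$. The moved agents stay in their cells, so the new configuration is $2\rho$-uniform. From now on, constants may depend on $\Lambda_0$.

The leaders are the nodes in $P$ together with $m-|P|$ of the unselected agents, of which there are at least $n/2$. Attach every other unselected agent to the two lower nodes of a cell containing it.

Each circuit has one more equation than it has new agents, and there is one circuit for each carrier and each node outside $P$. Hence there are exactly $n-m$ equations. Let $W$ be their square coefficient matrix on the follower columns. The agents of each equation have mutual distances between $1/(2\rho)$ and $R=10\Lambda_0$. Thus the entries of $W$ are bounded. Each agent occurs in a bounded number of equations, so $\|W\|_2\le C$.

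Let $p$ vanish at the leaders, and put $b=Wp_F$. Repeat the substitutions leading to (14), keeping the left side of each attachment instead of setting it to zero. Together with the grounding of $s_T$, this expresses $\Psi(p)$ as a combination, with bounded coefficients, of the entries of $b$ in its circuit. Different circuits have no equation in common. Lemma 6 therefore gives $\|p'\|_2\le C\,\Phi(n,m)\|b\|_2$.

The new agents of a circuit are recovered from their attachments: first the agents $g,h$, then $v$, then $x_k$, and then $s_2,\dots,s_T$. Each unselected follower is recovered from its single attachment. Each of these positions is a combination, with bounded coefficients, of boundedly many entries of $p'$ and $b$, and each entry is used boundedly often. Hence
$$\|p_F\|_2\le C\,\Phi(n,m)\,\|Wp_F\|_2 .$$
Thus $W$ is invertible and has condition number at most $C\,\Phi(n,m)$.

It remains to give each equation to a follower. Since $\det W\ne0$, some term in its permutation expansion is nonzero. This term matches every follower to a different equation in which it occurs. Let the other two agents of that equation be its neighbors. The equation is then a multiple of the constraint with weights (3), and the modulus of the multiplier lies between $c$ and $C$. Therefore $W_{f\!f}$ is obtained from $W$ by a row permutation and a row scaling of bounded condition number. This proves (i).

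(ii) Omit $v,g,h$, and replace each multiplication by the single equation
$$y_{x_k}-(c_k/\gamma_k)\,y_{u_k}=0.$$
It has bounded coefficients, holds for $\mathbf 1_n$ and $r$, and involves only $x_k$, $u_k$ and the two lower nodes of $S$. No agent is moved, and (14) becomes $y_{s_T}=\Psi(p)$. The count, the estimates and the matching are as in (i). Each follower takes its weights from the equation matched to it, and so has at most three neighbors. ∎

**Remark 1.** The formation in Theorem 2(i) is localizable, has no collocated agents, and uses the weights (3). It satisfies [4, Assumption 2], so the planar protocols of [4] apply to it unchanged. As in [4], the position-only protocol needs two-way communication on the edges between followers.

## V. Discussion of the Results

### A. Complex and Real Weights

By Theorems 1 and 2, the two-neighbor design is optimal up to a constant among all designs of the same range on the same configuration. Its condition number is smaller than that of every real design of that range, with any number of neighbors, by a factor of at least
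$$c\,\min\left\{m,\ \sqrt{\frac{n/m}{\log(n/m)}}\right\}.$$
This factor has order $(n/\log n)^{1/3}$ when $m$ has that order, which is also where the two terms of (1) balance. The table lists some orders of $\kappa$.

| Leaders $m$ | Optimal complex design | Every real design, at least |
|---|---|---|
| constant | $n$ | $n$ |
| $n^{1/4}$ | $n^{1/2}$ | $n^{3/4}$ |
| $n^{1/3}$ | $n^{1/3}\sqrt{\log n}$ | $n^{2/3}$ |
| $n^{1/2}$ | $n^{1/4}\sqrt{\log n}$ | $n^{1/2}$ |

The reason for the gap is visible in (6). A real constraint is blind to shear, so it detects any smooth error only at second order. A complex constraint can detect shear at first order. Its only second-order errors are then holomorphic, and these are largest at the boundary.

### B. Leaders Must Line the Boundary

The placement in Lemma 4 becomes denser toward the boundary. The next result shows that gaps there are costly for every design.

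**Theorem 3.** *Suppose Assumption 1 holds, and some point of $\partial\Omega$ is at distance at least $\delta\ge2$ from all leaders. Then every design of range $R$ with these leaders has $\kappa\ge c\,\delta^2/\log^2\delta$, where $c=c(\rho,R)>0$.*

*Proof.* Normalize the weights as in Section III. We may assume that $\delta$ is large. Translate and rotate so that the point is $0$ and $\Omega\subset\{\operatorname{Re}z\le0\}$. Put $\lambda=64\log\delta$ and
$$g(z)=\exp\big(\lambda(2z/\delta+z^2/\delta^2)\big).$$
For $z=x+\iota y$ with $-\delta\le x\le0$, we have $2\delta x+x^2-y^2\le-|z|^2$. Hence $|g(z)|\le e^{-\lambda|z|^2/\delta^2}$ there. On $\mathbb D(0,\delta)$, we also have $|g'/g|\le4\lambda/\delta\le1$ and $|g''/g|\le C\lambda^2/\delta^2$.

Let $f=g$ on $\mathbb D(0,\delta/2)$ and $f=0$ elsewhere. Some agent is within $\rho$ of $0$, so $\|f(r)\|_2\ge c$.

If follower $i$ and its neighbors all lie in $\mathbb D(0,\delta/2)$, then (6) gives $|(W_ff(r))_i|\le C(\lambda/\delta)^2|f(r_i)|$. At most $C\delta^2$ other entries of $W_ff(r)$ are nonzero. They involve only values with $|z|\ge\delta/4$, so each is at most $Ce^{-\lambda/16}=C\delta^{-4}$. Therefore $\|W_ff(r)\|_2\le C(\lambda/\delta)^2\|f(r)\|_2$, and (5) completes the proof. ∎

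Suppose the leaders are at mutual distances at least $d$, with $4\le d\le L$. The open discs of radius $d/2$ around them are disjoint and cannot cover a side of $\Omega$, so Theorem 3 applies with $\delta=d/2$. Evenly spread leaders, for which $d$ has order $\sqrt{n/m}$, therefore give
$$\kappa\ge c\,\frac{n/m}{\log^2(n/m)}.$$
Up to the squared logarithm, this is the lower bound for real weights.

### C. Scope

The results concern planar formations in a square, and the 3-D scheme of [4] is not treated. The range and the constant in Theorem 2 are large, so that theorem fixes the order of $\kappa$ and gives no advantage for small teams. We do not know whether two neighbors attain this order on every uniform configuration without any displacement.

The comparison with real weights concerns $\kappa$ and its three meanings in Section II-C. A positive definite stress block can also be used as a feedback gain without being squared [1]. Our bounds do not compare convergence times with that protocol.

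## VI. Conclusion

For formations that fill a square uniformly and have a sufficiently large constant sensing range, the best condition number of the follower block of a complex Laplacian has order $n/m^2+\sqrt{(n/m)\log(n/m)}$ for $2\le m\le n/2$. After a small perturbation of the nominal configuration, the two-neighbor constraints of Fang and Xie reach this order. More neighbors or other weights within the same range can then improve it by at most a constant factor. Real weights cannot reach it when both $m$ and $n/m$ grow.
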